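# A sharp sample-size threshold for the boundedness of Sign-Perturbed-Sums (SPS) confidence regions under complete excitation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Sign-Perturbed-Sums (SPS) algorithm builds confidence regions of exact level $1-q/m$ for the $d$ parameters of a linear regression with independent, symmetric noise. The available guarantees that these regions are bounded require at least $2d$ observations. We prove that, whenever any $d$ regressors are linearly independent, the true threshold is $d+d/q$. Below it, the region is unbounded for almost every output and for all non-constant sign strings. Above it, an explicit bound on the probability of an unbounded region holds uniformly over the regressors. A rejection rule then gives regions that are exact and always bounded with $d+\max\{(1+\varepsilon)d/q,\ C_\varepsilon\ln(4m/q)\}$ observations, where $C_\varepsilon$ depends only on $\varepsilon\in(0,1]$. No rule for choosing the signs achieves this with fewer than $d+\max\{d/q,\ \log_2(m/q)\}$. For general regressors that remain exciting after any $\lceil 32\ln(4m/q)\rceil$ deletions, we determine the required $q$ up to a logarithmic factor. The main tool is a new inequality for the intersection of a fixed subspace with a randomly sign-perturbed one.

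*Key words:* System identification; finite-sample confidence regions; randomised methods.

## 1 Introduction

Suppose that $n$ scalar outputs are generated according to

$$Y_t=\varphi_t^\top\theta^*+N_t,\qquad t=1,\dots,n,$$

where $\theta^*\in\mathbb R^d$ is unknown and $n>d$. The noise terms $N_t$ are independent, and each is symmetric about zero. The regressors $\varphi_t$ are deterministic and *exciting*, that is, they span $\mathbb R^d$. They are *completely exciting* if any $d$ of them do so.

Let $Y$ be the vector of the outputs and $\Phi$ the matrix with rows $\varphi_t^\top$. Write $R_n\triangleq\frac1n\Phi^\top\Phi$, and denote the least squares estimate by $\hat\theta_n\triangleq(\Phi^\top\Phi)^{-1}\Phi^\top Y$.

The Sign-Perturbed-Sums (SPS) algorithm [4] takes two integers $1\le q<m$. It draws $m-1$ strings $\alpha_1,\dots,\alpha_{m-1}$ of $n$ independent fair signs, which we call the *table*. With $D_i\triangleq\operatorname{diag}(\alpha_i)$, and $D_0$ the identity, it forms

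$$S_i(\theta)\triangleq\tfrac1n R_n^{-\frac12}\Phi^\top D_i(Y-\Phi\theta),\qquad i=0,\dots,m-1.$$

A parameter $\theta$ belongs to the region $\widehat\Theta_n$ when at least $q$ of the values $\|S_i(\theta)\|$, $i\geq1$, are ranked above $\|S_0(\theta)\|$. Ties are resolved by an independent, uniformly random ordering of the indices. The region contains $\theta^*$ with probability exactly $1-q/m$, see [4].

### 1.1 Problem statement and contribution of this study

The confidence level depends only on the ratio $q/m$, but the boundedness of the region depends on $q$ itself. Carè [2] pointed this out and investigated it through certain matrices $K_i$, one for each string. He proved that $K_i\succ0$ exactly when the regressors with sign $+$ and those with sign $-$ are both exciting. Under complete excitation, he deduced a bound on the probability of an unbounded region. He also obtained block variants of SPS that are always bounded, using at least $d(1+\log_2(m/q))$ observations. A related sufficient condition appears in [7]. Bounds on the size of the region are known asymptotically [11] and for sample sizes of order at least $d^2$ [9].

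To our knowledge, all the available boundedness guarantees treat one string at a time. They therefore say nothing when $n<2d$, since no $K_i$ can then be positive definite. The converse given in [2] concerns only $q=1$. Two questions remain: how many observations does SPS need for a given $q$, and can a better choice of signs reduce that number?

We answer both under complete excitation, which is the working assumption of Section 4 of [2]. The threshold is

$$n=d+d/q,$$

and it is the same for all completely exciting regressors (Theorem 2). No choice of signs can guarantee boundedness below it. Independent random signs approach it, and a rejection rule makes boundedness certain while preserving the exact confidence level (Corollary 1).

For example, take $d=1000$ and $n=1500$. With $(q,m)=(1,20)$ and non-constant strings, the 95% region is unbounded for almost every $Y$. With $(q,m)=(5,100)$, the 95% region is unbounded with probability below $10^{-12}$. The bound in [2] equals one in both cases.

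The value $d+d/q$ is suggested by counting dimensions. The difficulty is to show that the count is correct when the regressors may have any algebraic structure and the only randomness is one sign per observation and string. Asymptotic freeness results such as [1] justify similar counts for special matrices, up to an error $o(n)$. Here an intersection must be exactly zero, for finite $n$ and without incoherence assumptions. Theorem 1 provides the inequality that is needed.

Section 2 translates boundedness into geometry, and Section 3 contains the main results. Section 4 treats tuning, design, and regressors that are not completely exciting.

## 2 Technical Preliminaries

Let $V\subset\mathbb R^n$ be the column space of $\Phi$, and let

$$k\triangleq n-d.$$

Denote by $\Pi$ the orthogonal projection onto $V$ and by $\Pi^\perp$ the projection onto $V^\perp$. Fix a $k\times n$ matrix $H$ with kernel $V$.

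Since $n\|S_i(\theta)\|^2=\|\Pi D_i(Y-\Phi\theta)\|^2$ and $D_i$ is orthogonal,

$$n\big(\|S_i(\theta)\|^2-\|S_0(\theta)\|^2\big)=\|\Pi^\perp Y\|^2-\|\Pi^\perp D_i(Y-\Phi\theta)\|^2. \tag{1}$$

In this notation, the matrices of [2] are $K_i=\frac1n\Phi^\top D_i\Pi^\perp D_i\Phi$. Thus $K_i\xi=0$ if and only if $\Phi\xi\in D_iV$. We call the table *bounding* if

$$V\cap\bigcap_{i\in I}D_iV=\{0\}\quad\text{for every }I\subseteq\{1,\dots,m-1\}\text{ with }|I|=q. \tag{2}$$

Equivalently, $\sum_{i\in I}K_i\succ0$ for every such $I$.

**Fact 1.** *If the table is bounding, $\widehat\Theta_n$ is bounded for every $Y$ and every tie-breaking order. If it is not, $\widehat\Theta_n$ is unbounded for every $Y$ under some tie-breaking order. In the latter case, if no $K_i$ is zero, $\widehat\Theta_n$ is unbounded for almost every $Y$ under all tie-breaking orders.*

*Proof.* If $\theta\in\widehat\Theta_n$, then (1) is non-negative for all $i$ in some set $I$ of size $q$. Write $Y-\Phi\theta=\Pi^\perp Y-\Phi(\theta-\hat\theta_n)$. The triangle inequality gives $\|\Pi^\perp D_i\Phi(\theta-\hat\theta_n)\|\le2\|\Pi^\perp Y\|$ for $i\in I$, so

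$$(\theta-\hat\theta_n)^\top\Big(\sum_{i\in I}K_i\Big)(\theta-\hat\theta_n)\le\frac{4q}{n}\|\Pi^\perp Y\|^2. \tag{3}$$

This proves the first claim.

Now let $\Phi\xi\ne0$ belong to the intersection in (2). For $i\in I$, expression (1) is constant on the line $\hat\theta_n+\mathbb R\xi$, where it equals $\|\Pi D_i\Pi^\perp Y\|^2\ge0$. The line is therefore in the region when ties are resolved by ranking index $0$ lowest. If $K_i\neq0$, then $\Pi D_i\Pi^\perp\ne0$, and the constant is positive for almost every $Y$. □

**Fact 2.** *If a bounding table exists, the time indices can be split into $q+1$ groups such that deleting any one group leaves exciting regressors. In particular, $k\ge d/q$.*

*Proof.* Stack the matrices $HD_i$, $i\in I\cup\{0\}$. By (2), the result has a non-zero $n\times n$ minor. Apply the Laplace expansion along the $q+1$ blocks of rows. A non-zero term splits the indices into $q+1$ groups, possibly empty, on each of which the columns of $H$ are independent.

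Hence no non-zero vector of $V$ is supported in a single group, which means that the regressors outside that group are exciting. Each group has at most $k$ elements, so $d+k\le(q+1)k$. □

For independent fair signs, define

$$U_0\triangleq V,\qquad U_j\triangleq U_{j-1}\cap D_jV,\qquad P_q\triangleq\mathbb P\{U_q\ne\{0\}\}.$$

Fact 1 and a union bound yield

$$\mathbb P\{\text{unbounded }\widehat\Theta_n\}\le\binom{m-1}{q}P_q\le\Big(\frac{em}{q}\Big)^qP_q. \tag{4}$$

Finally, the *support* of a subspace is the set of coordinates on which it is not identically zero.

**Fact 3.** *Under complete excitation, a subspace of $V$ of dimension $a\ge1$ has support of size at least $k+a$. A subspace of $V^\perp$ of dimension $b\ge1$ has support of size at least $d+b$.*

*Proof.* For $a=1$ and $b=1$, both claims restate that any $d$ regressors are independent. A subspace of dimension $a$ contains a non-zero vector that vanishes at $a-1$ chosen points of its support. This reduces the general case to dimension one. □

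## 3 A sharp threshold at $n=d+d/q$

Throughout this section, the regressors are completely exciting.

We first study a single string. Fix any subspace $U\subseteq\mathbb R^n$ of dimension $r\geq 1$. For $s\in\{-1,+1\}^n$, let $D_s\triangleq\operatorname{diag}(s)$ and

$$a(s)\triangleq\dim(U\cap D_sV),\qquad b(s)\triangleq a(s)+k-r.$$

Among the $n$ ways of flipping one sign of $s$, let $\nu_-(s)$ count those that decrease $a$, and $\nu_+(s)$ those that increase it. The next lemma shows that, whenever the intersection is larger than the dimensions force it to be, more flips shrink it than enlarge it.

**Lemma 1.** *One flip changes $a$ by at most one. If $a(s)\ge1$ and $b(s)\ge1$, then*

$$\nu_-(s)-\nu_+(s)\ge a(s)+b(s),\qquad \nu_+(s)\le k-b(s).$$

*Proof.* Let the columns of $G$ be a basis of $U$. Denote the rows of $G$ by $g_t^\top$ and the columns of $H$ by $h_t$. The $k\times r$ matrix

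$$M\triangleq HD_sG=\sum_{t=1}^n s_th_tg_t^\top$$

has a kernel of dimension $a(s)$ and a left kernel of dimension $b(s)$. Flipping $s_t$ adds $-2s_th_tg_t^\top$ to $M$, which proves the first claim.

Let $A$ be the support of $\{D_sGz:Mz=0\}\subseteq V$. Let $B$ be the support of $\{H^\top w:w^\top M=0\}\subseteq V^\perp$. By Fact 3,

$$|A|\ge k+a(s),\qquad |B|\ge d+b(s).$$

We have $t\in A$ exactly when $g_t$ is outside the row space of $M$. Similarly, $t\in B$ exactly when $h_t$ is outside its column space.

If $t\in B$, the kernel after the flip is $\{z:Mz=0,\ g_t^\top z=0\}$. So $a$ cannot increase, and it decreases if also $t\in A$. The same argument for $M^\top$ shows that $a$ cannot increase if $t\in A$. Therefore

$$\nu_-(s)\ge|A\cap B|,\qquad \nu_+(s)\le n-|A\cup B|.$$

Subtracting gives $\nu_-(s)-\nu_+(s)\ge|A|+|B|-n\ge a(s)+b(s)$. Moreover, $\nu_+(s)\le n-|B|\le k-b(s)$. □

**Theorem 1.** *Let $V$ be the column space of $n$ completely exciting regressors in $\mathbb R^d$. Let $U\subseteq\mathbb R^n$ be any subspace of dimension $r$, with $1\le r\le n-d$. If $s$ is a string of independent fair signs, then*

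$$\mathbb P\{U\cap D_sV\ne\{0\}\}\le\prod_{j=d+r}^{n}\frac{j}{2j-d-r+2}\le2^{-\frac{(n-d-r+2)^2}{2n}}. \tag{5}$$

*Proof.* Let $\mathcal S\triangleq\{s:a(s)\ge1\}$. On $\mathcal S$ we have $b\ge1$ and $a+b\ge k-r+2$.

Sum $\nu_--\nu_+$ over $\mathcal S$. The contributions of any two neighbouring strings that both lie in $\mathcal S$ cancel. What remains is the number of pairs $(s,t)$ such that $s\in\mathcal S$ and flipping $s_t$ leads out of $\mathcal S$. By Lemma 1, there are at least $(k-r+2)|\mathcal S|$ such pairs.

Choose an index $t$ that accounts for at least a fraction $1/n$ of them. Let $\mathcal S'$ be the union of $\mathcal S$ and its image under the flip of $s_t$. Then

$$\mathbb P(\mathcal S')\ge\Big(1+\frac{k-r+2}{n}\Big)\mathbb P(\mathcal S)=\frac{2n-d-r+2}{n}\,\mathbb P(\mathcal S). \tag{6}$$

We now use induction on $n$, with $d$ and $r$ fixed. For $n=d+r$, the first inequality in (5) follows from (6) and $\mathbb P(\mathcal S')\le1$.

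For $n>d+r$, delete coordinate $t$. The remaining regressors are completely exciting, and the deletion maps $V$ injectively onto their column space $V'$. Let $U'\subseteq\mathbb R^{n-1}$ be a subspace of dimension $r$ that contains the image of $U$. If $s\in\mathcal S'$, the shortened string $s'$ satisfies $U'\cap D_{s'}V'\ne\{0\}$. The induction hypothesis thus bounds $\mathbb P(\mathcal S')$ by the product in (5) without its last factor, and (6) supplies that factor.

For the second inequality, write the $j$-th factor as $(1+x_j)^{-1}$, where $x_j=(j-d-r+2)/j\in(0,1]$. Then $1+x_j\ge2^{x_j}$, and

$$\sum_jx_j\ge\frac1n\sum_{i=2}^{k-r+2}i\ge\frac{(k-r+2)^2}{2n}.\qquad\square$$

The principle that large supports force a large boundary in the discrete cube is familiar from coding theory [10]. Lemma 1 uses the supports in $V$ and in $V^\perp$ together, and this is what locates the threshold.

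The product in (5) is attained when $d=1$ and $U=V$. For $n=10$, $d=3$ and $U=V$, it is about $0.141$, while the exact probability, known from [2], is about $0.109$.

We can now state the main result.

**Theorem 2.** *Let the regressors be completely exciting, and put $\Delta\triangleq n-d-d/q$.*

*(a) If $\Delta<0$, no table is bounding. If, in addition, none of $\alpha_1,\dots,\alpha_{m-1}$ is constant, then $\widehat\Theta_n$ is unbounded for almost every $Y$.*

*(b) If $\Delta\ge0$, then $P_q\le\big(2\cdot2^{-\Delta^2/(4n)}\big)^q$. Hence, for independent fair signs,*

$$\mathbb P\{\text{unbounded }\widehat\Theta_n\}\le\Big(\frac{2em}{q}\,2^{-\frac{\Delta^2}{4n}}\Big)^q. \tag{7}$$

*(c) For each $\varepsilon\in(0,1]$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, such that $n-d\ge(1+\varepsilon)d/q$ implies $P_q\le\big(2e^{-c_\varepsilon(n-d)}\big)^q$. Hence, for independent fair signs,*

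$$\mathbb P\{\text{unbounded }\widehat\Theta_n\}\le\Big(\frac{2em}{q}\,e^{-c_\varepsilon(n-d)}\Big)^q. \tag{8}$$

*Proof.* (a) The first claim is Fact 2. By Fact 1, it remains to show that $K_i\ne0$ for a non-constant string.

Choose $k+1$ indices on which $\alpha_i$ takes both signs. By complete excitation, some $v\in V$ has exactly these indices as its support. If $K_i=0$, then $D_iv\in V$. The vector $v+D_iv\in V$ would then have between $1$ and $k$ non-zero entries, contrary to Fact 3.

(b) Each string removes at most $k$ dimensions. Define the shortfall at step $j$ as

$$L_j\triangleq k-(\dim U_{j-1}-\dim U_j)\in\{0,\dots,k\}.$$

Condition on the first $j-1$ strings, with $U_{j-1}\neq\{0\}$, and fix $\ell\in\{1,\dots,k\}$. Choose a subspace $U\subseteq U_{j-1}$ of dimension $\min\{\dim U_{j-1},\,k-\ell+1\}$.

Suppose that $L_j\ge\ell$ and $U_j\ne\{0\}$. Then $U_j$ has codimension at most $k-\ell$ in $U_{j-1}$. Either $\dim U$ exceeds this codimension or $U=U_{j-1}$, and in both cases $U\cap D_jV\ne\{0\}$. Theorem 1 gives

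$$\mathbb P\{L_j\ge\ell,\ U_j\ne\{0\}\mid\alpha_1,\dots,\alpha_{j-1}\}\le2^{-\ell^2/(2n)}.$$

Let $X_j\triangleq2^{L_j^2/(4n)}$ if $U_j\ne\{0\}$, and $X_j\triangleq0$ otherwise. For $x\ge1$, the conditional probability of $X_j>x$ is at most $x^{-2}$. The conditional mean of $X_j$ is therefore at most $2$, and $\mathbb E[X_1\cdots X_q]\le2^q$.

On the event $U_q\ne\{0\}$,

$$\sum_{j=1}^qL_j=qk-d+\dim U_q\ge q\Delta.$$

By the Cauchy–Schwarz inequality, $\sum_jL_j^2\ge q\Delta^2$, so $X_1\cdots X_q\ge2^{q\Delta^2/(4n)}$. Markov's inequality gives the bound on $P_q$, and (4) gives (7).

(c) See Appendix A.1. □

## 4 Some implications

We discuss the choice of $q$ first, then an algorithm whose regions are always bounded. The last subsection removes complete excitation.

### 4.1 On choosing $q$

Fix $q$ and $m$, and let $n\to\infty$ with $d/n\to\gamma$. Assume complete excitation and noise with a density. Constant strings have vanishing probability, so Theorem 2 gives

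$$\mathbb P\{\text{bounded }\widehat\Theta_n\}\longrightarrow\begin{cases}1,&\gamma<q/(q+1),\\0,&\gamma>q/(q+1).\end{cases}$$

For finite samples, $q$ should be taken somewhat larger than $d/(n-d)$, and $m$ should then be set by the confidence level. Once the term in parentheses in (7) is below one, increasing $q$ at a fixed ratio $q/m$ decreases the bound at least geometrically.

Inequality (7) needs a margin $\Delta$ of order $\sqrt n$. For $q=1$, the binomial formula in [2] shows that this order is necessary. When $q$ is large, (8) is informative even if $n-d$ is much smaller than $\sqrt n$.

These conclusions cover finite impulse response models, where $\varphi_t=(u_{t-1},\dots,u_{t-d})^\top$. Such regressors are completely exciting for almost every input, because each $d\times d$ minor of $\Phi$ is a non-zero polynomial in the input. To check this, take $u_t=z_1^t+\dots+z_d^t$ with distinct positive $z_j$. The minor then factors into two non-zero generalised Vandermonde determinants.

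### 4.2 On designing SPS algorithms with guaranteed boundedness

A *sign rule* is any probability distribution on tables. It may depend on the regressors, and the table is drawn independently of the noise. The block variants of [2] are examples.

We call a sign rule *safe* if it has two properties:

- it produces only bounding tables;
- its region contains $\theta^*$ with probability at least $1-q/m$ for every independent, symmetric noise.

By Fact 1, the first property says precisely that the region is always bounded.

The following rule develops the rejection idea of [2], with a different acceptance test.

*SPS with rank rejection.* Draw a table of independent fair signs. Accept it if any $q+1$ of the subspaces $D_0V,\dots,D_{m-1}V$ intersect only at zero. Otherwise, draw the whole table again.

The test consists of $\binom m{q+1}$ rank computations and does not involve the outputs.

**Proposition 1.** *Suppose that $P_q\le(2\rho)^q$ for some $0\le\rho\le(q/(4m))^2$. Then each draw is accepted with probability at least $1/2$. The resulting rule is safe, and its confidence level is exactly $1-q/m$.*

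*Proof.* Any $q+1$ of the subspaces have a non-zero intersection with probability $P_q$. This is seen by multiplying them all by one of their sign matrices. The probability of rejection is thus at most

$$\binom m{q+1}P_q\le\frac mq\Big(\frac{2em\rho}{q}\Big)^q\le\frac mq\Big(\frac q{2m}\Big)^q\le\frac12.$$

An accepted table satisfies (2).

Exactness follows from the usual exchangeability argument [4,6]. Let $D$ be an additional, independent matrix of fair signs. Before conditioning on acceptance, the matrices $D_0D,\dots,D_{m-1}D$ are independent and identically distributed. Acceptance is a symmetric function of these matrices, so they remain exchangeable after conditioning.

The noise vector $N$ has the same law as $DN$, and both are independent of the table. Hence $(D_iN)_i$ has the law of the exchangeable sequence $(D_iDN)_i$. The rank of $\|S_0(\theta^*)\|$ is therefore uniform. □

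For a converse, let $\kappa$ be the largest integer such that the regressors remain exciting after any $\kappa$ deletions. Equivalently, the sparsest non-zero vector of $V$ has $\kappa+1$ non-zero entries. Under complete excitation, $\kappa=n-d$.

**Proposition 2.** *If a safe sign rule exists, then $\kappa\ge\log_2(m/q)$.*

*Proof.* Take $v\in V$ with $\kappa+1$ non-zero entries, and let $N=Dv$, where $D$ has independent fair signs. With probability $2^{-\kappa}$, we have $N=\pm v$. In that case $\Pi^\perp Y=0$ and $\hat\theta_n\ne\theta^*$. By (3), the region is contained in $\{\hat\theta_n\}$, so it misses $\theta^*$. Thus $2^{-\kappa}\le q/m$. □

For the estimation of a mean, this is the known barrier $2^{1-n}$; see [12] and the references there.

**Corollary 1.** *Let the regressors be completely exciting. No safe sign rule exists if*

$$n-d<\max\{d/q,\ \log_2(m/q)\}.$$

*SPS with rank rejection is safe and exact, and needs at most two draws on average, if either*

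$$n-d\ge d/q+\sqrt{8n\log_2(4m/q)} \tag{9}$$

*or, for some $\varepsilon\in(0,1]$,*

$$n-d\ge\max\Big\{(1+\varepsilon)\frac dq,\ \frac2{c_\varepsilon}\ln\frac{4m}q\Big\}.$$

*Proof.* The first claim follows from Fact 2 and Proposition 2. For the others, use Proposition 1 with parts (b) and (c) of Theorem 2. □

For $d=1000$ and 95% confidence, the block variants of [2] need at least $6000$ observations. Condition (9) holds with $1810$ observations for $(q,m)=(2,40)$. It holds with $1500$ for $(q,m)=(5,100)$, although the test is then much more expensive.

### 4.3 On regressors that are not completely exciting

Assume only that $\kappa\ge1$. Let $\chi$ be the least number of groups into which the time indices can be split so that deleting any one group leaves exciting regressors. This is the least number of folds for which cross-validated least squares is well defined. It can be computed by matroid partitioning [5]. Put

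$$\Lambda\triangleq1+\max\Big\{0,\ \ln\frac d{\chi\kappa}\Big\}.$$

Under complete excitation, $\chi=\lceil n/(n-d)\rceil$ and $\Lambda=1$.

**Theorem 3.** *Consider any regressors with $\kappa\ge1$. A safe sign rule can exist only if*

$$q\ge\chi-1\quad\text{and}\quad\kappa\ge\log_2(m/q).$$

*If $q\ge10\chi\Lambda$, then $P_q\le(2e^{-\kappa/16})^q$. If also $\kappa\ge32\ln(4m/q)$, then SPS with rank rejection is safe and exact.*

*Proof.* The necessary conditions are Fact 2 and Proposition 2. The bound on $P_q$ is proved in Appendix A.2. The last claim then follows from Proposition 1. □

For rank rejection, the logarithm in $\Lambda$ cannot be removed. Let $n=2T$, and let $V_0$ consist of the vectors $(x_1,x_1,\dots,x_T,x_T)$. Obtain $V\subset V_0$ by repeating twice each of $T$ completely exciting regressors of dimension $d=T-c$, where $c\ge1$. Then $\chi=2$ and $\kappa=2c+1$.

Take any $m\ge4q$ strings, including the all-plus string of $D_0$. On each pair of repeated instants, at least half of the strings have the same product of signs. A random set of $q+1$ strings lies within this half with probability at least $4^{-q-1}$. So some set of $q+1$ strings has equal products on at least $T4^{-q-1}$ pairs.

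The corresponding spaces $D_iV_0$ share a subspace of at least that dimension, and each $D_iV$ has codimension $c$ in $D_iV_0$. Every table is therefore rejected unless $(q+1)4^{q+1}\ge T/c$. This forces $q$ to grow at least in proportion to $\ln(d/\kappa)$.

## 5 Conclusions

For completely exciting regressors, the boundedness of SPS regions has a sharp threshold at $n=d+d/q$. No choice of signs can guarantee boundedness below it, and rank rejection approaches it with regions that are exact and always bounded. For regressors that tolerate enough deletions, the number of cross-validation folds determines the required $q$ up to a logarithmic factor.

These results concern boundedness. Inequality (3) encloses the region once the table has been drawn, but we have not bounded its size in advance. Doing so near the threshold would require a quantitative version of Theorem 1, under a quantitative excitation condition.

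## A Technical arguments for large $q$ and for general regressors

Let $B_j$ denote a binomial variable with $j$ trials and success probability $1/2$. Hoeffding's inequality gives $\mathbb P\{B_j\le j/4\}\le e^{-j/8}$.

We also use the following union bound. If each of $q$ successive steps fails with conditional probability at most $p\le1$, given the past, then

$$\mathbb P\{\text{at least }f\text{ steps fail}\}\le2^qp^f. \tag{A.1}$$

The next lemma does not need complete excitation. Its case $r=1$ is a form of the bound in [8], and its recursion is of the type used in [3].

**Lemma 2.** *Let every non-zero vector of a subspace $V$ have more than $\kappa$ non-zero entries, and let $\dim U\le r$. For a string $s$ of independent fair signs,*

$$\mathbb P\{U\cap D_sV\ne\{0\}\}\le\mathbb P\{B_\kappa<r\}.$$

*Proof.* We use induction on $\kappa$. The claim is trivial if $\kappa=0$ or if either subspace is zero. Otherwise, choose $t$ in the support of $U$ and delete coordinate $t$. Let $V'$, $U'$ and $U''$ be the images of $V$, $U$ and $\{u\in U:u_t=0\}$.

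The deletion is injective on $V$, and non-zero vectors of $V'$ have more than $\kappa-1$ non-zero entries. Also, $\dim U'\le r$ and $\dim U''\le r-1$.

Fix the shortened string $s'$. If at least one value of $s_t$ gives a non-zero intersection, then $U'\cap D_{s'}V'\ne\{0\}$.

If both values do, we claim that $U''\cap D_{s'}V'\ne\{0\}$. Take non-zero $u^\pm\in U$ and $v^\pm\in V$ with $u^\pm=D_sv^\pm$ for $s_t=\pm1$. If $u_t^+$ or $u_t^-$ is zero, the claim is immediate. Otherwise, rescale so that $u_t^+=u_t^-=1$. Then $u^+-u^-$ vanishes at $t$, while $v^+-v^-$ equals $2$ there and is therefore non-zero. The images of these two differences prove the claim.

The required probability is the average of the probabilities that at least one value, and that both values, give a non-zero intersection. By induction, it is at most

$$\tfrac12\mathbb P\{B_{\kappa-1}<r\}+\tfrac12\mathbb P\{B_{\kappa-1}<r-1\}=\mathbb P\{B_\kappa<r\}.\qquad\square$$

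### A.1 Proof of Theorem 2(c)

We first derive a tail bound that does not involve $n$. In the setting of Lemma 1, put

$$\lambda(s)\triangleq\min\{a(s),b(s)\}=a(s)-\max\{r-k,0\}.$$

Let $2^nF_j$ be the number of pairs of neighbouring strings on which $\lambda$ takes the values $j$ and $j-1$. For $1\le j\le k$,

$$F_j=\mathbb E[\nu_-\mathbf 1_{\{\lambda=j\}}],\qquad F_{j+1}=\mathbb E[\nu_+\mathbf 1_{\{\lambda=j\}}],$$

and $F_j=0$ for $j>k$.

Where $\lambda=j\geq1$, Lemma 1 gives $\nu_-\ge\nu_++2j$ and $\nu_+\le k-j$. It follows that

$$\mathbb P\{\lambda=j\}\le F_j-F_{j+1},\qquad F_{j+1}\le\frac{k-j}{k+j}F_j\le e^{-j/k}F_j,\qquad F_2\le k.$$

Consequently, for every integer $j\ge2$,

$$\mathbb P\{\lambda\ge j\}\le F_j\le k\,e^{-(j-2)^2/(2k)}. \tag{A.2}$$

Set $\eta\triangleq\varepsilon/8$. If $q\le1/\eta$, then $\Delta\ge\varepsilon k/2$ and $n\le(q+1)k\le16k/\varepsilon$. Thus $\Delta^2/(4n)\ge\varepsilon^3k/256$, and part (b) gives the claim.

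Suppose now that $q>1/\eta$, and write $r=\dim U_{j-1}$. Call step $j$ successful in either of these cases:

- $r>\eta k$ and $\dim U_j<\max\{r-k,0\}+\eta k$;
- $r\le\eta k$ and $U_j=\{0\}$.

Apply (A.2) at level $\lceil\eta k\rceil$ in the first case, and Lemma 2 with $\kappa=k$ in the second. There is a $k_0$, depending only on $\varepsilon$, such that for $k\ge k_0$ each step fails with conditional probability at most $e^{-\eta^2k/4}$.

A success with $r\ge k$ removes at least $(1-\eta)k$ dimensions. A success with $\eta k<r<k$ brings the dimension below $\eta k$, and any later success brings it to zero. So, if $U_q\ne\{0\}$, the number of successes is at most

$$\frac d{(1-\eta)k}+1\le\frac q{(1+\varepsilon)(1-\eta)}+\eta q\le(1-2\eta)q.$$

By (A.1), $P_q\le(2e^{-\eta^3k/2})^q$.

Finally, for $k<k_0$ the claimed bound is trivial as soon as $c_\varepsilon\le(\ln2)/k_0$. Taking the smallest of the constants from the three cases completes the proof. □

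### A.2 Proof of the bound in Theorem 3

Write $r=\dim U_{j-1}$ again. Call step $j$ successful if it removes at least

$$\min\Big\{r,\ \tfrac14\max\{\kappa,\ r/\chi\}\Big\}$$

dimensions. We show that each step fails with conditional probability at most $e^{-\kappa/8}$.

If $r\le\chi\kappa$, apply Lemma 2 to a subspace of $U_{j-1}$ of dimension $\min\{r,\lceil\kappa/4\rceil\}$. Except with probability $e^{-\kappa/8}$, this subspace meets $D_jV$ only at zero, and the step succeeds.

If $r>\chi\kappa$, choose a basis matrix $G$ of $U_{j-1}$ in which $r$ rows form the identity. One of the $\chi$ groups contains a set $J$ of at least $r/\chi$ of these row indices. No non-zero vector of $V$ is supported in that group, so the columns of $H$ indexed by $J$ have a left inverse.

Multiply $HD_jG$ by this left inverse and keep the columns corresponding to $J$. The result is

$$M_0+\operatorname{diag}(\alpha_{j,t}:t\in J),$$

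where $M_0$ depends only on the signs outside $J$. Its rank is a lower bound on $\operatorname{rank}(HD_jG)$, which is the number of dimensions removed.

Condition on the signs outside $J$, and reveal the leading principal submatrices one at a time. If the new off-diagonal row or column lies outside the row or column space of the previous submatrix, the rank increases. Otherwise, it stays the same for only one value of the new diagonal entry. Each stage therefore increases the rank with conditional probability at least $1/2$. The final rank stochastically dominates $B_{|J|}$, and the step fails with probability at most $e^{-|J|/8}\le e^{-\kappa/8}$.

While $r>\chi\kappa$, each success multiplies the dimension by at most $1-1/(4\chi)$. There are at most $4\chi(\Lambda-1)+1$ such successes. After that, $4\chi$ successes bring the dimension to zero.

Hence $U_q\ne\{0\}$ allows at most $5\chi\Lambda\le q/2$ successes. By (A.1), $P_q\le(2e^{-\kappa/16})^q$. □
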